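\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Step}{\textnormal{\textsc{Step}}}
\newcommand{\Tow}{\textnormal{\textsc{Tow}}}

\begin{document}
\title{TowDA: a sharp convergence threshold\\ for black-box adversarial attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A decision-based attack starts from a misclassified point and uses label queries to bring it close to a given input in $\R^d$. Suppose that the decision boundary has curvature at most $1/R$, the minimal $\ell_2$ perturbation has norm $r$, and the starting point is at distance $r_0>r$. The convergence analysis of the GeoDA attack covers $r_0<R$ and uses exact normal vectors. We determine exactly when the minimal perturbation can be found efficiently. For fixed $r/R$ and $r_0/R$, polynomially many queries suffice if and only if
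\[
r_0+\sqrt{r^2+2rR}\;\le\;(1+\sqrt3)\,R .
\]
When the inequality is strict, a deterministic attack reaches accuracy $\varepsilon R$ with $O(d\log(1/\varepsilon))$ queries, which is optimal even among randomized attacks. It succeeds even if it starts at a local minimum that is not global. When the inequality fails, every attack needs exponentially many queries in the worst case to improve on its starting point at all. We also determine the order of the exponent near the threshold, and we find the threshold when the two sides of the boundary obey different curvature bounds.
\end{abstract}

\section{Introduction}

Small perturbations of an input can change the prediction of a neural network~\cite{szegedy}. In the decision-based setting, such a perturbation must be found from predicted labels alone~\cite{brendel}. The usual approach is to obtain some misclassified point $x_0$ and then move it along the decision boundary towards the input $x$. The problem is not convex, so it is unclear when an attack can reach the minimal perturbation and how many queries it needs.

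Rahmati, Moosavi-Dezfooli, Frossard and Dai~\cite{geoda} studied this question for boundaries of curvature at most $\kappa=1/R$. Their main theorem states that their attack, GeoDA, converges linearly to the minimal $\ell_2$ distance $r$ if $\kappa r<1$. Its proof models the boundary by a circle and uses exact normals, which take infinitely many queries. It also assumes that the iterates lie within distance $R$ of $x$, so that $r_0=\|x_0-x\|<R$. Their bound for a finite budget of $N$ queries has an error term of order $r\sqrt{d/N}$. It therefore certifies accuracy $\varepsilon$ only after order $d/\varepsilon^2$ queries.

We give a convergence theorem that holds for all boundaries of bounded curvature, counts every query, and has the best possible condition on the starting point. Our contributions are the following.

\begin{itemize}
\item We give a deterministic attack, the Towing Decision-based Attack (TowDA), that converges to the globally minimal perturbation whenever $r_0+\sqrt{r^2+2rR}<(1+\sqrt3)R$. It needs $O(d\log(1/\varepsilon))$ queries (Theorem~\ref{thm:upper}), and this is optimal throughout the region (Theorem~\ref{thm:accuracy}). For small $r/R$, the admissible starting distance grows from $R$ to about $2.73R$. Local descent cannot achieve this, since it can be trapped as soon as $r+r_0\ge 2R$.

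\item We prove that the condition is sharp. If $r_0+\sqrt{r^2+2rR}>(1+\sqrt3)R$, then finding any adversarial point closer than $x_0$ takes $e^{\Omega(d)}$ queries (Theorem~\ref{thm:lower}). In particular, $\kappa r<1$ alone does not guarantee efficient convergence of any attack.

\item We describe the transition. On the threshold, polynomially many queries still suffice. If the threshold is exceeded by a small amount $\Delta R$, the query complexity is $e^{\Theta(\Delta d)}$ up to polynomial factors (Theorem~\ref{thm:window}).
\end{itemize}

All results are proved with separate curvature bounds for the two sides of the boundary.

\section{Related work}

Decision-based attacks on deep networks began with the Boundary Attack~\cite{brendel}. HopSkipJump~\cite{hsja} and Sign-OPT~\cite{signopt} estimate gradient directions from labels. Their convergence guarantees concern stationarity and have polynomial rates. GeoDA~\cite{geoda} is the closest work to ours, and CGBA~\cite{cgba} refines its search along the boundary using semicircular paths. We use the notion of curvature adopted in~\cite{geoda}, which is due to Fawzi, Moosavi-Dezfooli and Frossard~\cite{fawzi}. We know of no earlier work that identifies the starting distances from which the global minimum can be found efficiently.

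Global guarantees are known under convexity. Lowd and Meek~\cite{lowd} treated linear classifiers. Nelson et al.~\cite{nelson} gave polynomial algorithms for a convex adversarial region, and exponential lower bounds in the $\ell_2$ norm for a convex clean region. Optimization over a convex body takes $\tilde O(d^2)$ membership queries~\cite{lsv}, which is nearly tight for linear objectives~\cite{vempala}. G{\l}uch and Urbanke~\cite{gluch} derived lower bounds from the randomness of the decision boundary. Like the bound in~\cite{nelson}, our exponential lower bound uses the small measure of spherical caps. The new ingredient is a hidden set that obeys the curvature bound all the way down to the threshold.

Normal estimation from one-bit answers is well understood. Building on the directional sign tests of~\cite{karabag}, Tao et al.~\cite{tao} estimate a gradient direction with $O(d\log(1/\varepsilon))$ randomized comparisons. Scheinberg and Xiong~\cite{sx} use $O(d\log(d/\varepsilon))$ deterministic comparisons under a two-sided tangent ball condition. Both papers prove $\Omega(d\log(1/\varepsilon))$ lower bounds for that task. Our estimator is a deterministic, constant-accuracy variant of the sign-and-ratio method of~\cite{tao}, and Theorem~\ref{thm:accuracy} adapts the standard counting argument to our problem.

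Finally, the curvature bound gives the adversarial region positive reach in the sense of Federer~\cite{federer}. Following a moving point by successive approximate projections onto such a set is the idea of Moreau's catching-up algorithm~\cite{moreau,garrido}, and our towing procedure is a label-only relative of it. Linear convergence from error bounds on such sets is studied, with access to gradients, in~\cite{balashov}. Our proofs do not depend on any of these results.

\section{Problem statement}

Let $d\ge3$. All norms are Euclidean, and $B(c,\rho)$ and $\bar B(c,\rho)$ denote open and closed balls. We place the input $x$ at the origin. The adversarial region is a closed set $A\subset\R^d$ with $0\notin A$, and points outside $A$ are called clean. As in~\cite{fawzi}, boundary points count as adversarial. A \emph{query} reveals whether a chosen point of $\R^d$ lies in $A$. The attacker is given a point $x_0\in A$. We write
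\[
D(z)=\dist(z,A),\qquad r=D(0),\qquad r_0=\|x_0\|,\qquad v=x_0/r_0 .
\]

Fix $R,a>0$. We call $A$ \emph{regular} if every $p\in\partial A$ has a unit vector $n$, the normal at $p$, such that
\begin{equation}\label{eq:regular}
B(p-Rn,R)\cap A=\emptyset\qquad\text{and}\qquad B(p+aRn,aR)\subset A .
\end{equation}
The case $a=1$ is the curvature bound $\kappa\le1/R$ of~\cite{fawzi,geoda}. The set $A$ need not be convex or connected. \emph{From now on $A$ is regular and lengths are measured in units of $R$, so $R=1$.}

Let $Q=Q(d,a,r,r_0,\varepsilon)$ be the least $N$ for which some randomized attack with at most $N$ queries succeeds, with probability at least $2/3$, on every instance $(A,x_0)$ with these values of $a,r,r_0$. Success means returning a point $y\in A$ with $\|y\|\le r+\varepsilon$. In this definition the attack may know all the parameters. TowDA itself uses neither $r$ nor $\varepsilon$.

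The behaviour of $Q$ is decided by the sign of the quantity $\Delta$ defined by
\begin{equation}\label{eq:delta}
\tau(\rho)=\sqrt{\rho^2+2a\rho},\qquad \Lambda=1+\tau(1),\qquad \Delta=r_0+\tau(r)-\Lambda .
\end{equation}
Here $\tau(\rho)$ is the length of a tangent to a ball of radius $a$ from a point at distance $\rho$ from that ball. For $a=1$ we have $\Lambda=1+\sqrt3$. Since $r\le r_0$, the condition $\Delta<0$ implies $r<1$.

\section{The estimator}

Put $\eta=\min(a,1)$. By~\eqref{eq:regular}, there are tangent balls of radius $\eta$ on both sides of each $p\in\partial A$. Since $A$ is closed, for every $h\in\R^d$,
\begin{equation}\label{eq:local}
p+h\in A\ \Longrightarrow\ 2\eta\,n\cdot h\ge-\|h\|^2,
\qquad
p+h\notin A\ \Longrightarrow\ 2\eta\,n\cdot h<\|h\|^2 .
\end{equation}

Let $u$ be the unit direction of the current perturbation. Near the optimum, $n$ is almost parallel to $u$, so an estimate of $n$ is useful only if it is very accurate. We estimate instead the direction of
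\[
g=n-(n\cdot u)u .
\]
An error of $30^\circ$ in this direction is enough at every stage, so the cost of an iteration does not grow as the attack converges.

\paragraph{Construction}
The inputs are $u$, a point $\tilde p$ close to $p$, and a number $\sigma\in(0,1]$. For nonzero $h\perp u$, one query evaluates
\[
\chi(h)=\begin{cases}+1&\text{if }\tilde p+\eta\sigma h/\|h\|\in A,\\ -1&\text{otherwise.}\end{cases}
\]
Let $m=d-1$. The estimator has three stages.
\begin{enumerate}
\item Choose an orthonormal basis $e_1,\dots,e_m$ of $u^\perp$ and replace each $e_i$ by $\chi(e_i)e_i$. Then set $\bar e=\frac1{4m}\sum_ie_i$.
\item For each $i$, evaluate $\chi(e_i-k\bar e)$ for $k=1,2,\dots$ until the answer is $-1$, and let $k_i$ be the last value of $k$. Abort if this stage calls for more than $6m$ queries in total.
\item Return the unit vector $\omega$ in the direction of $\sum_ik_ie_i$.
\end{enumerate}

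\begin{lemma}\label{lem:est}
The estimator makes at most $7(d-1)$ queries. Suppose that $\tilde p=p+\xi u$ with $p\in\partial A$ and $|\xi|\le\eta\sigma^2/4$, and that $\|g\|\ge32d^{3/2}\sigma$. Then it does not abort, and $g\cdot\omega\ge\frac{\sqrt3}2\|g\|$.
\end{lemma}
\begin{proof}
See Appendix A.
\end{proof}

\paragraph{Descent step}
Algorithm~\ref{alg:step} tries to bring an adversarial point $y$ closer to a target $z$ by a prescribed amount $s$. The target need not be the origin. If the attempt fails, we say that it \emph{stalls}.

\begin{algorithm}[ht]
\DontPrintSemicolon
\textbf{Inputs:} A target $z$, a point $y\in A$ with $\rho=\|y-z\|\le1$, a step size $s>0$.\;
If $\rho\le16s/\eta^2$, stall.\;
Set $u=(y-z)/\rho$. If $y-su\in A$, return $y-su$.\;
Set $\sigma=\sqrt s/(32d^{3/2})$. Bisect $[y-su,y]$, keeping one clean and one adversarial endpoint, until the length is at most $\eta\sigma^2/4$. Let $\tilde p$ be the adversarial endpoint.\;
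Run the estimator on $(u,\tilde p,\sigma)$ to obtain $\omega$. If it aborts, stall.\;
Set $y'=y-2su+\sqrt{\rho s}\,\omega$. If $y'\in A$, return $y'$. Otherwise stall.\;
\caption{$\Step(z,y,s)$}\label{alg:step}
\end{algorithm}

\begin{lemma}\label{lem:step}
Let $K=18/\eta^2$. The procedure $\Step(z,y,s)$ makes $O(d+\log(1/\eta))$ queries. If it returns a point, that point lies in $A$ and is within distance $\rho-s$ of $z$. If it stalls, then
\begin{equation}\label{eq:stall}
\bigl(\rho-D(z)\bigr)\bigl(1-D(z)\bigr)\le Ks .
\end{equation}
\end{lemma}
\begin{proof}
See Appendix B.
\end{proof}

Inequality~\eqref{eq:stall} compares $y$ with the globally nearest adversarial point to $z$.

\section{Towing decision-based attack (TowDA)}

Once an adversarial point of norm at most $1$ is known, Lemma~\ref{lem:step} with $z=0$ gives linear convergence. The difficulty is to find such a point when $r_0>1$. Descent towards the origin can fail. If $r+r_0\ge2$ and $r<r_0$, the set
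\[
\{z:v\cdot z\ge r_0\}\cup\{z:v\cdot z\le-r\}
\]
is regular, and $x_0$ is a strict local minimizer of the norm on it that is not global. It is also a fixed point of the GeoDA update with exact normals. Such instances exist with $\Delta<0$ for every $r<1$, because $\tau(r)-r<\tau(1)-1$ gives $2-r<\Lambda-\tau(r)$. TowDA overcomes this with a moving target and a second starting point.

\paragraph{Towing}
Given $y_0\in A$ and $s>0$, the procedure $\Tow(y_0,s)$ sets $z=y=y_0$ and repeats the following.
\begin{enumerate}
\item Slide $z$ along the segment $[0,y_0]$ towards $0$, as far as the constraint $\|y-z\|\le1$ allows. If $z=0$, return $y$.
\item Call $\Step(z,y,s)$. If it stalls, give up. Otherwise replace $y$ by its output.
\end{enumerate}
We say that $y_0\in A$ has \emph{clearance} $\gamma>0$ if $D(z)\le1-\gamma$ for all $z\in[0,y_0]$.

\begin{lemma}\label{lem:tow}
The procedure $\Tow(y_0,s)$ calls $\Step$ at most $\|y_0\|/s+1$ times. Any point that it returns lies in $A$ and has norm at most $1$. If $y_0$ has clearance $\gamma$ and $Ks<\gamma^2$, it does not give up.
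\end{lemma}
\begin{proof}
See Appendix C.
\end{proof}

\paragraph{The second starting point}
Walk from $x_0$ straight through the input, for a total length $\Lambda$. This leads to the point
\[
x_0'=x_0-\Lambda v .
\]
Below the threshold, an obstruction to towing from $x_0$ forces $x_0'$ into the adversarial ball that is tangent at the global optimum.

\begin{lemma}\label{lem:two}
Suppose that $\Delta<0$, and let $\gamma=|\Delta|/(4+4a)$. Then $\gamma\le1-r$. Moreover, either $x_0$ has clearance $\gamma$, or $x_0'$ lies in $A$ and has clearance $\gamma$.
\end{lemma}
\begin{proof}
See Appendix C.
\end{proof}

The extremal configuration explains the formula for $\Delta$. A clean unit ball touches the boundary at $x_0$ and is centred on the line $\R v$. The adversarial ball at the optimum must avoid it. At the threshold, the adversarial ball is tangent both to this clean ball and to the line. Its point of contact with the line is then at distance $1+\tau(1)$ from $x_0$. That point is also at distance $\tau(r)$ from the origin, on the far side, so $r_0+\tau(r)=\Lambda$.

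\begin{algorithm}[ht]
\DontPrintSemicolon
\textbf{Inputs:} The starting point $x_0$ and the curvature parameters.\;
\textbf{Output:} The current point $y$, whenever the attack is stopped.\;
Query $x_0'=x_0-\Lambda v$, and let $Y=\{x_0,x_0'\}\cap A$.\;
\For{$j=1,2,\dots$}{
Run $\Tow(y_0,2^{-j})$ for each $y_0\in Y$. If a run returns a point $y$, leave this loop.\;
}
\For{$j=1,2,\dots$}{
Replace $y$ by $\Step(0,y,2^{-j})$ repeatedly, until a call stalls.\;
}
\caption{TowDA}\label{alg:main}
\end{algorithm}

\subsection{Below the threshold}

\paragraph{Convergence guarantees}
The three preceding lemmas give global convergence of Algorithm~\ref{alg:main}, with an error that decays exponentially in the number of queries.

\begin{theorem}\label{thm:upper}
Suppose that $\Delta<0$. For every $\varepsilon\in(0,1)$, TowDA holds a point $y\in A$ with $\|y\|\le r+\varepsilon$ after at most
\[
C_a\,d\left(\frac1{\Delta^2}+\frac{\log(1/\varepsilon)}{1-r}\right)
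\]
queries, where $C_a$ depends only on $a$.
\end{theorem}
\begin{proof}
See Appendix D.
\end{proof}

The hypothesis holds whenever $r_0<1$, which is the range analysed in~\cite{geoda}.

\paragraph{Optimal number of queries}
For each fixed pair $r<r_0$, the dependence on $d$ and $\varepsilon$ cannot be improved, even for linear classifiers.

\begin{theorem}\label{thm:accuracy}
Let $0<r<r_0$ and $\beta=\sqrt{1-r^2/r_0^2}$. For $0<\varepsilon<r\beta^2/3$,
\[
Q\ \ge\ \frac{d-2}2\,\log_2\frac{r\beta^2}{3\varepsilon}.
\]
\end{theorem}
\begin{proof}
See Appendix E.
\end{proof}

\subsection{At and above the threshold}

\paragraph{Exponential lower bound}
When $\Delta>0$, the adversarial ball at the optimum can avoid the line $\R v$. This alone does not give a hard instance. Near the threshold, that ball can be too close to the adversarial region around $x_0$ for clean unit balls to pass between them. We therefore join the two, in a way that respects the curvature bound and is itself hidden from the attacker. The result is a half-space with a column attached by a rounded neck. The axis of the column is parallel to $v$ and is displaced in a random direction.

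\begin{theorem}\label{thm:lower}
Let $0<r<r_0$ and $\Delta>0$, and put
\[
\delta_0=\sqrt{(a+r)^2-\max(\Lambda-r_0,0)^2}-a .
\]
Then $\delta_0>0$. For every randomized attack with at most $N$ queries, there is an instance with parameters $a,r,r_0$ on which it returns a point $y\in A$ with $\|y\|<r_0$ with probability at most
\[
\frac{N+1}2\left(1+\frac{\delta_0}{1+a}\right)^{-(d-2)} .
\]
\end{theorem}
\begin{proof}
See Appendix F.
\end{proof}

\paragraph{Width of the transition}
The exponent in Theorem~\ref{thm:lower} has the right order. To match it, we replace $x_0'$ by a random sample of candidate starting points.

\begin{theorem}\label{thm:window}
Fix $a>0$ and $r\in(0,1)$. There are constants $c_1,C>0$, depending only on $a$ and $r$, with the following property. Let $r_0>r$, let $0<\varepsilon<\min(r_0-r,1)$, and put $\bar\Delta=\min(\max(\Delta,0),1)$. Then
\[
Q\le Cd^4e^{C\bar\Delta d}+Cd\log(1/\varepsilon).
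\]
If $\Delta>0$, then also $Q\ge\frac13e^{c_1\bar\Delta d}$.
\end{theorem}
\begin{proof}
See Appendix G.
\end{proof}

The four theorems together classify all pairs $(r,r_0)$. For the middle case below, note that $\Delta=0$ and $r<r_0$ imply $r<1$.

\begin{corollary}
Fix $a>0$ and $0<r<r_0$. Uniformly in $d\ge3$ and in all sufficiently small $\varepsilon>0$,
\[
Q=\begin{cases}
\Theta\bigl(d\log(1/\varepsilon)\bigr)&\text{if }\Delta<0,\\
O\bigl(d^4+d\log(1/\varepsilon)\bigr)&\text{if }\Delta=0,\\
\Omega\bigl(e^{c_1d}\bigr)\text{ for some }c_1>0&\text{if }\Delta>0.
\end{cases}
\]
\end{corollary}

\section{Conclusion}

For boundaries of curvature at most $1/R$, the minimal $\ell_2$ perturbation can be found with polynomially many label queries exactly when $r_0+\sqrt{r^2+2rR}\le(1+\sqrt3)R$. Strictly below this threshold the cost is $\Theta(d\log(1/\varepsilon))$. Above it, any improvement of the starting point has exponential cost.

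These are worst-case statements under a global curvature bound, with exact and adaptive queries anywhere in $\R^d$. We report no experiments and make no claim about trained networks. We do not know the optimal dependence on $\Delta$ and $1-r$ in Theorem~\ref{thm:upper}, the optimal power of $d$ when $\Delta=0$, or the exact constant in the exponent when $\Delta>0$.

\section{Appendix}

Throughout, $S=\tau(1)$ and $\tau_r=\tau(r)$. Thus $S^2+a^2=(1+a)^2$, $1\le S\le1+a$ and $\Lambda=1+S$.

\subsection*{A. Proof of Lemma~\ref{lem:est}}

The query bound holds by construction. The vectors $e_i-k\bar e$ are nonzero because $m\ge2$.

For nonzero $h\perp u$, apply~\eqref{eq:local} to the displacement $\xi u+\eta\sigma h/\|h\|$. Since $n\cdot h=g\cdot h$,
\[
\eta\sigma\,\chi(h)\frac{g\cdot h}{\|h\|}\ \ge\ -|\xi|-\frac{\xi^2+\eta^2\sigma^2}{2\eta}\ \ge\ -\eta\sigma^2\Bigl(\frac14+\frac1{32}+\frac12\Bigr).
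\]
Hence
\begin{equation}\label{eq:sign}
\chi(h)\,g\cdot h\ge-\sigma\|h\| .
\end{equation}

After the first stage, put $g_i=g\cdot e_i$ and $\mu=g\cdot\bar e=\frac1{4m}\sum_ig_i$. By~\eqref{eq:sign} we have $g_i\ge-\sigma$, so $g_i\ge|g_i|-2\sigma$. Therefore $4m\mu\ge\|g\|-2m\sigma\ge\|g\|/2$. Using the hypothesis on $\|g\|$ and $\|\bar e\|=1/(4\sqrt m)$, we obtain
\[
4\sqrt m\,\sigma\le\frac{\|g\|}{8m}\le\mu\le\frac{\|g\|}{4\sqrt m}.
\]
For $k\le6m$ we have $\|e_i-k\bar e\|\le1+\frac32\sqrt m\le4\sqrt m$. So~\eqref{eq:sign} gives
\begin{equation}\label{eq:ratio}
\chi(e_i-k\bar e)=+1\ \Rightarrow\ g_i\ge(k-1)\mu,
\qquad
\chi(e_i-k\bar e)=-1\ \Rightarrow\ g_i\le(k+1)\mu .
\end{equation}

Whenever the second stage calls for its $k$th query on coordinate $i$, we have $k\le g_i/\mu+2$. For $k=1$ this follows from $g_i\ge-\sigma\ge-\mu$. For $k>1$ it follows from~\eqref{eq:ratio} and the preceding answer $+1$. The numbers $g_i/\mu+2$ are positive and sum to $6m$, so the estimator does not abort.

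We have shown that $(k_i-2)\mu\le g_i\le(k_i+1)\mu$. Consequently
\[
\Bigl\|g-\mu\sum_ik_ie_i\Bigr\|\le2\mu\sqrt m\le\frac{\|g\|}2,
\]
and the angle between $g$ and $\omega$ is at most $\arcsin(1/2)=\pi/6$. \qed

\subsection*{B. Proof of Lemma~\ref{lem:step}}

The bisection uses $\lceil\log_2(4096d^3/\eta)\rceil$ queries, so the query bound follows from Lemma~\ref{lem:est}. Since $y\in A$, we have $0\le D(z)\le\rho\le1$. If $\rho\le16s/\eta^2$, then~\eqref{eq:stall} is immediate. Assume from now on that $\rho>16s/\eta^2$. In particular $s<\eta^2/16$.

The point $y-su$ is at distance $\rho-s$ from $z$. Since $\omega\perp u$ and $\rho\ge3s$,
\[
\|y'-z\|^2=(\rho-2s)^2+\rho s\le(\rho-s)^2 .
\]
Either point is returned only after it has been found to lie in $A$. This proves the claim about returned points.

Suppose now that the procedure stalls. Then $y-su\notin A$. The last bisection interval contains a boundary point $p=y-tu$, and $0\le t<s$ because $p\in A$. Let $n$ be the normal at $p$, and put $\alpha=n\cdot u$ and $g=n-\alpha u$. We claim that
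\begin{equation}\label{eq:smallg}
\rho\|g\|^2<12s/\eta^2 .
\end{equation}
If not, then $\|g\|\ge\sqrt s=32d^{3/2}\sigma$ and Lemma~\ref{lem:est} applies. The displacement $h=y'-p=\sqrt{\rho s}\,\omega-(2s-t)u$ then satisfies $\|h\|^2\le s+4s^2\le2s$ and
\[
2\eta\,n\cdot h\ \ge\ \sqrt3\,\eta\sqrt{\rho s}\,\|g\|-4s\ \ge\ 6s-4s=2s .
\]
By~\eqref{eq:local}, $y'\in A$. This contradicts the stall and proves~\eqref{eq:smallg}.

From~\eqref{eq:smallg} and $\rho>16s/\eta^2$ we get $\|g\|^2<3/4$, so $|\alpha|>1/2$. Applying~\eqref{eq:local} to the clean point $p-(s-t)u$ gives $\alpha>-s/(2\eta)>-1/2$. Hence $\alpha>1/2$, and
\[
1-\alpha=\frac{\|g\|^2}{1+\alpha}\le\frac23\|g\|^2 .
\]
The ball $B(p-n,1)$ misses $A$, so $0\le1-D(z)\le\|p-n-z\|$. Since $p-z=(\rho-t)u$,
\begin{align*}
(1-D(z))^2&\le\|(\rho-t)u-n\|^2=(1-\rho+t)^2+2(\rho-t)(1-\alpha)\\
&\le(1-\rho)^2+2s+\tfrac43\rho\|g\|^2\ \le\ (1-\rho)^2+Ks .
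\end{align*}
Thus $(\rho-D(z))(2-\rho-D(z))\le Ks$. As $\rho\le1$, this implies~\eqref{eq:stall}. \qed

\subsection*{C. Proofs of Lemmas~\ref{lem:tow} and~\ref{lem:two}}

\begin{proof}[Proof of Lemma~\ref{lem:tow}]
The procedure maintains $y\in A$ and $\|y-z\|\le1$, and it calls $\Step$ only when $\|y-z\|=1$. After a successful call $\|y-z\|\le1-s$, so $z$ then advances by at least $s$ or reaches $0$. This proves the first two claims. A stall gives $(1-D(z))^2\le Ks$ by~\eqref{eq:stall}. This is impossible if $D(z)\le1-\gamma$ and $Ks<\gamma^2$.
\end{proof}

\paragraph{A geometric inequality}
Suppose that $0<\gamma\le1-r$. Let $p^*$ be a point of $A$ nearest to the origin, let $n^*$ be its normal, and put $c=p^*+an^*$. Then $\bar B(c,a)\subset A$. This forces $\|c\|\ge a+r$, and the triangle inequality gives the reverse bound. Hence
\[
\|c\|=a+r,\qquad \|c\|^2=a^2+\tau_r^2 .
\]
The ball $U=\bar B(c,1+a-\gamma)$ contains both the origin and $\bar B(c,a)$, and $D\le1-\gamma$ on $U$. By convexity of $U$,
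\begin{equation}\label{eq:good}
\text{every point of }\bar B(c,a)\text{ is adversarial and has clearance }\gamma .
\end{equation}

Assume that $x_0$ does not have clearance $\gamma$. Since $D(\lambda v)\le r_0-\lambda$ for $0\le\lambda\le r_0$, the clearance condition can fail only at some $\lambda$ with $0\le\lambda<r_0-1+\gamma$. Take any $b\ge r_0-1+\gamma$. Then $b>0$. Also $bv\notin U$, since otherwise the whole segment $[0,bv]$ would lie in $U$. For $t>0$, expanding the squares gives Stewart's identity
\[
b\,\|{-tv}-c\|^2+t\,\|bv-c\|^2=(b+t)\bigl(bt+\|c\|^2\bigr).
\]
Substituting $\|bv-c\|>1+a-\gamma$ and the value of $\|c\|^2$, we get
\[
b\bigl(\|{-tv}-c\|^2-a^2\bigr)\le(b+t)(bt+\tau_r^2)-t\bigl((1+a-\gamma)^2-a^2\bigr).
\]
If $t\ge\tau_r$, then $\tau_r^2\le t\tau_r$. So for all $b\ge r_0-1+\gamma$ and $t\ge\tau_r$,
\begin{equation}\label{eq:key}
\|{-tv}-c\|^2-a^2\le\frac tb\Bigl[(b+t)(b+\tau_r)-S^2+2(1+a)\gamma-\gamma^2\Bigr].
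\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:two}]
Since $r<1$, we have $\tau_r\ge rS$. Together with $r_0\ge r$, this gives $|\Delta|\le(1+S)(1-r)$. Hence $\gamma\le1-r$.

Suppose that $x_0$ does not have clearance $\gamma$. Apply~\eqref{eq:key} with $b=r_0-1+\gamma$ and $t=\Lambda-r_0=\tau_r+|\Delta|$. Then
\[
-tv=x_0',\qquad b+t=S+\gamma,\qquad b+\tau_r=S+\gamma-|\Delta| .
\]
The bracket in~\eqref{eq:key} equals
\[
2(S+1+a)\gamma-(S+\gamma)|\Delta|\ \le\ 4(1+a)\gamma-|\Delta|=0 .
\]
Thus $x_0'\in\bar B(c,a)$, and~\eqref{eq:good} completes the proof.
\end{proof}

\subsection*{D. Proof of Theorem~\ref{thm:upper}}

In this proof implied constants depend only on $a$. Each call to $\Step$ costs $O(d)$ queries, so it suffices to count calls. Let $\gamma$ be as in Lemma~\ref{lem:two}.

Let $J$ be the least positive integer with $K2^{-J}<\gamma^2$, so that $2^J\le2K/\gamma^2$. By Lemmas~\ref{lem:tow} and~\ref{lem:two}, the first loop ends by round $J$ with a point $y\in A$ of norm at most $1$. Both starting points have norm less than $\Lambda$. The number of calls in this loop is therefore at most
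\[
\sum_{j=1}^J2(\Lambda2^j+1)=O(\gamma^{-2})=O(\Delta^{-2}).
\]

In the second loop, $y$ stays in $A$ and its norm never increases. Round $j$ ends with a stall, at which point~\eqref{eq:stall} gives
\[
\|y\|-r\le\frac{K2^{-j}}{1-r}.
\]
Each successful call in round $j+1$ lowers the norm by at least $2^{-j-1}$, and the norm cannot fall below $r$. That round thus makes at most $2K/(1-r)+1$ calls. Round $1$ makes at most three. The error is at most $\varepsilon$ after $\lceil\log_2(K/((1-r)\varepsilon))\rceil$ rounds, that is, after
\begin{equation}\label{eq:second}
O\left(\frac1{(1-r)^2}+\frac{\log(1/\varepsilon)}{1-r}\right)
\end{equation}
calls. Since $1-r\ge\gamma$, the first term is $O(\Delta^{-2})$. \qed

\subsection*{E. Proof of Theorem~\ref{thm:accuracy}}

\paragraph{A cap bound}
Let $\Pi$ be the orthogonal projection onto $v^\perp$, and let $w$ be uniform on the unit sphere of $v^\perp$. For every $q\in v^\perp$ and $0<\ell<L$,
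\begin{equation}\label{eq:cap}
\Pr\bigl(\|q-Lw\|\le\ell\bigr)\le\tfrac12(\ell/L)^{d-2}.
\end{equation}
Indeed, the event requires that $q\ne0$ and that the angle between $q$ and $w$ be at most $\varphi=\arcsin(\ell/L)$. This angle has density proportional to $\sin^{d-3}\theta$ on $[0,\pi]$. The substitution $\sin\theta=\sin\varphi\sin\psi$, under which $\cos\theta\ge\cos\psi$, gives
\[
\int_0^\varphi\sin^{d-3}\theta\,d\theta\le\sin^{d-2}\varphi\int_0^{\pi/2}\sin^{d-3}\psi\,d\psi ,
\]
which proves~\eqref{eq:cap}.

\paragraph{Counting outputs}
Put $n_w=(r/r_0)v+\beta w$, and consider the half-space $\{z:n_w\cdot z\ge r\}$. It is regular, lies at distance $r$ from the origin, and has $x_0$ on its boundary. A successful output $y$ satisfies
\[
\|\Pi y-r\beta w\|^2\le\|y-rn_w\|^2\le(r+\varepsilon)^2-r^2\le3r\varepsilon .
\]
Once its random choices are fixed, an attack with $N$ queries has at most $2^N$ possible outputs. By~\eqref{eq:cap}, its success probability averaged over $w$ is at most
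\[
2^{N-1}\left(\frac{3\varepsilon}{r\beta^2}\right)^{(d-2)/2}.
\]
This must be at least $2/3$, and the bound follows. \qed

\subsection*{F. Proof of Theorem~\ref{thm:lower}}

We have $\max(\Lambda-r_0,0)=\max(\tau_r-\Delta,0)<\tau_r$ and $(a+r)^2=a^2+\tau_r^2$. Hence $0<\delta_0\le r$. We first build a regular set in the plane, and then rotate it about a hidden axis.

\subsubsection*{The planar profile}

Use coordinates $(t,\zeta)$ on $\R^2$, and write $\nu(\varphi)=(\cos\varphi,\sin\varphi)$. Let $q_0=(-S,a)$, and define $\varphi_0\in(\pi/2,\pi)$ by $q_0=(1+a)\nu(\varphi_0)$. Let $\Gamma$ be the union of the following four pieces, with the indicated unit normals:
\[
\begin{array}{ll}
\Gamma_1=\{(1,\zeta):\zeta\le0\},&\text{normal }(1,0),\\[2pt]
\Gamma_2=\{\nu(\varphi):0\le\varphi\le\varphi_0\},&\text{normal }\nu(\varphi),\\[2pt]
\Gamma_3=\{q_0-a\nu(\varphi):\pi/2\le\varphi\le\varphi_0\},&\text{normal }\nu(\varphi),\\[2pt]
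\Gamma_4=\{(t,0):t\le-S\},&\text{normal }(0,1).
\end{array}
\]
Consecutive pieces meet at $(1,0)$, $\nu(\varphi_0)$ and $(-S,0)$, with matching tangents and normals. There are no other intersections, because the two arcs lie on externally tangent circles and have $\zeta>0$ except at $(1,0)$ and $(-S,0)$. So $\Gamma$ is a simple $C^1$ curve, unbounded at both ends, and it divides the plane into two sides. Let $P$ be the closed side into which the normals point.

The half-plane $\{t>1\}$ and the quadrant $\{t<1,\ \zeta<0\}$ both miss $\Gamma$, and they lie on opposite sides of $\Gamma_1$. Therefore
\begin{equation}\label{eq:sandwich}
\{t\ge1\}\ \subset\ P\ \subset\ \{t\ge1\}\cup\{\zeta\ge0\}.
\end{equation}

\subsubsection*{The profile is regular}

Move each point of $\Gamma$ a distance $a$ along its normal to obtain $\Gamma^+$, and a distance $1$ against its normal to obtain $\Gamma^-$. Explicitly,
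\begin{align*}
\Gamma^+&=\{(1+a,\zeta):\zeta\le0\}\ \cup\ \{(1+a)\nu(\varphi):0\le\varphi\le\varphi_0\}\ \cup\ \{(t,a):t\le-S\},\\
\Gamma^-&=\{(0,\zeta):\zeta\le0\}\ \cup\ \{q_0-(1+a)\nu(\varphi):\tfrac\pi2\le\varphi\le\varphi_0\}\ \cup\ \{(t,-1):t\le-S\}.
\end{align*}
We claim that $\dist(\Gamma^+,\Gamma^-)\ge1+a$. Sine and cosine both decrease on $[\pi/2,\varphi_0]$, so the arc of $\Gamma^-$ lies in $[-S,0]\times[-1,0]$. In particular, every $q\in\Gamma^-$ has both coordinates nonpositive. We compare $q$ with the three pieces of $\Gamma^+$.
\begin{itemize}
\item Its distance to the vertical ray is at least $1+a$, by comparing first coordinates.
\item Consider the horizontal ray of $\Gamma^+$. If $q$ is on the horizontal ray of $\Gamma^-$, the distance is $1+a$. Otherwise the first coordinate of $q$ is at least $-S$, and the nearest point of the ray is $q_0$. On the arc of $\Gamma^-$ we have $\|q-q_0\|=1+a$. On its vertical ray we have $\|q-q_0\|^2\ge S^2+a^2=(1+a)^2$.
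\item Consider the arc of $\Gamma^+$. If $q=0$, the distance is $1+a$. Otherwise the polar angle of $q$ lies in $[\pi,3\pi/2]$, which is disjoint from $[0,\varphi_0]$. The nearest point of the arc is then an endpoint, and both endpoints belong to the rays already treated.
\end{itemize}
This proves the claim.

Every point of $\Gamma$ is within distance $a$ of $\Gamma^+$ and within distance $1$ of $\Gamma^-$. By the claim, open unit discs centred on $\Gamma^-$ miss $\Gamma$, and so do open discs of radius $a$ centred on $\Gamma^+$. Each disc therefore lies entirely on the side of $\Gamma$ on which it lies near its point of tangency. Thus $P$ satisfies~\eqref{eq:regular}.

\subsubsection*{Placing the input}

For $\delta>0$ let $o_\delta=(1-r_0,-\delta)$. The set $P$ contains the discs of radius $a$ centred on the horizontal ray of $\Gamma^+$, so
\[
\dist(o_\delta,P)\le\sqrt{\max(\Lambda-r_0,0)^2+(a+\delta)^2}-a .
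\]
The right side equals $r$ at $\delta=\delta_0$. On the other hand, \eqref{eq:sandwich} gives $\dist(o_\delta,P)\ge\min(r_0,\delta)$, which equals $r$ at $\delta=r$. By continuity we can fix $\delta\in[\delta_0,r]$ with $\dist(o_\delta,P)=r$.

\subsubsection*{Rotation about a hidden axis}

Put $L=1+a+\delta$. For a unit vector $w\perp v$, define
\[
\Phi_w(z)=\bigl(v\cdot z+1-r_0,\ \ 1+a-\|\Pi z-Lw\|\bigr),\qquad A_w=\Phi_w^{-1}(P).
\]
The map $\Phi_w:\R^d\to\R^2$ is $1$-Lipschitz, and $A_w$ is closed. The space $\R^d$ is covered by the two-dimensional half-planes whose edge is the line $Lw+\R v$. The map $\Phi_w$ sends each of them isometrically onto $\{\zeta\le1+a\}$, a set that contains $\Gamma$, $\Gamma^+$ and $\Gamma^-$.

Let $p\in\partial A_w$. By continuity $\Phi_w(p)\in\Gamma$. In the half-plane through $p$, the centres of the two tangent discs at $\Phi_w(p)$ lift to points $p-n$ and $p+an$, for some unit vector $n$. Since $\Phi_w$ is $1$-Lipschitz, it maps $B(p-n,1)$ and $B(p+an,a)$ into these discs. The first ball therefore misses $A_w$, and the second lies in $A_w$. So $A_w$ is regular.

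We have $\Phi_w(0)=o_\delta$, so the Lipschitz property gives $\dist(0,A_w)\ge r$. A point of $P$ nearest to $o_\delta$ lies on $\Gamma$. Lifting it to the half-plane through the origin shows that equality holds. Finally, $\Phi_w(x_0)=(1,-\delta)\in\Gamma_1$, so $x_0\in A_w$. Hence $(A_w,x_0)$ is an instance with parameters $a,r,r_0$.

\subsubsection*{The attack sees only a half-space}

Let $A_0=\{z:v\cdot z\ge r_0\}$. By~\eqref{eq:sandwich}, $A_0\subset A_w$, and every $z\in A_w\setminus A_0$ satisfies $\|\Pi z-Lw\|\le1+a$. For fixed $z$ and uniform $w$, the bound~\eqref{eq:cap} gives
\[
\Pr(z\in A_w\setminus A_0)\le\frac12\Bigl(\frac{1+a}L\Bigr)^{d-2}\le\frac12\Bigl(1+\frac{\delta_0}{1+a}\Bigr)^{-(d-2)} .
\]

Fix the random choices of the attack, and answer its queries according to $A_0$. Its queries and its output form a list of at most $N+1$ points that does not depend on $w$. If none of them lies in $A_w\setminus A_0$, the attack runs identically on $A_w$. Its output is then either clean or in $A_0$, where every point has norm at least $r_0$. A union bound gives the stated estimate on average over $w$ and the random choices. It therefore holds for some $w$. \qed

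\subsection*{G. Proof of Theorem~\ref{thm:window}}

In this proof all constants depend only on $a$ and $r$.

\subsubsection*{Lower bound}

For $\Delta>0$,
\[
\delta_0(\delta_0+2a)=\tau_r^2-\max(\tau_r-\Delta,0)^2\ge\tau_r\min(\tau_r,\Delta).
\]
Since $\delta_0\le r$, it follows that $\delta_0$ is at least a constant times $\bar\Delta$. Hence $E=(1+\delta_0/(1+a))^{d-2}\ge e^{c_1\bar\Delta d}$ for a suitable $c_1>0$. As $r+\varepsilon<r_0$, Theorem~\ref{thm:lower} gives $Q\ge\frac43E-1\ge E/3$.

\subsubsection*{Upper bound}

Set $\gamma=(1-r)/d$, and let $c$ be as in Appendix C. Let $z_0=-\tau_rv$ if $\Delta\le1$, and $z_0=0$ otherwise. We first show that there is a constant $C_1$ such that, unless $x_0$ has clearance $\gamma$,
\begin{equation}\label{eq:H}
\|z_0-c\|\le aH,\qquad\text{where }H=1+C_1(\bar\Delta+1/d).
\end{equation}
If $\Delta>1$, then $\|z_0-c\|=a+r$ and any $C_1\ge r/a$ works. If $\Delta\le1$, apply~\eqref{eq:key} with $t=\tau_r$ and $b=S-\tau_r+\bar\Delta+\gamma$. This choice is allowed because $r_0-1=S-\tau_r+\Delta$. We get
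\[
\|z_0-c\|^2-a^2\le\frac{\tau_r}{S-\tau_r}\Bigl[(S+\bar\Delta+\gamma)^2-S^2+2(1+a)\gamma\Bigr]=O(\bar\Delta+1/d),
\]
which proves~\eqref{eq:H}.

Next we define a random point $X$ such that, if $a<\|z_0-c\|\le aH$, then
\begin{equation}\label{eq:hit}
\Pr\bigl(X\in\bar B(c,a)\bigr)\ge\frac{H^{-2d}}{2d}.
\end{equation}
If $H>2$, take $X$ uniform in $\bar B(z_0,a(H+1))$. The probability is then $(H+1)^{-d}\ge H^{-2d}$.

If $H\le2$, put $\ell=\sqrt{H^2-1}$ and take $X=z_0+a\ell\omega$, with $\omega$ uniform on the unit sphere. Write $c-z_0=a\lambda u$ with $\|u\|=1$ and $1<\lambda\le H$. On the event $\omega\cdot u\ge\ell/H$,
\[
\frac{\|X-c\|^2}{a^2}-1\le\lambda^2-\frac{2\lambda\ell^2}H+\ell^2-1 .
\]
The right side is convex in $\lambda$. It equals $\ell^2(1-2/H)\le0$ at $\lambda=1$ and vanishes at $\lambda=H$, so $X\in\bar B(c,a)$. The event is a spherical cap that projects onto a $(d-1)$-dimensional ball of radius $1/H$. If $V_k$ is the volume of the unit ball of $\R^k$, its probability is at least $V_{d-1}H^{-(d-1)}/(dV_d)$. Since $V_d\le2V_{d-1}$, this proves~\eqref{eq:hit}.

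The attack forms a list consisting of $x_0$, $z_0$ and $M=\lceil4dH^{2d}\rceil$ independent copies of $X$. It queries all of them. It then runs $\Tow(\cdot,\gamma^2/(2K))$ from each adversarial point of the list with norm at most $2a+3$. Every point of $\bar B(c,a)$ meets this norm bound, and so does $x_0$ when $\Delta\le1$.

If $\Delta\le1$ and $x_0$ has clearance $\gamma$, the run from $x_0$ succeeds by Lemma~\ref{lem:tow}. In all other cases~\eqref{eq:H} holds. By~\eqref{eq:hit}, the list then meets $\bar B(c,a)$ with probability at least $1-e^{-2}>2/3$. The run from such a point succeeds by~\eqref{eq:good} and Lemma~\ref{lem:tow}.

Each run makes $O(d^2)$ calls to $\Step$, and hence $O(d^3)$ queries. Since $H^{2d}\le e^{2C_1(\bar\Delta d+1)}$, the total so far is $O(d^4e^{2C_1\bar\Delta d})$. A successful run gives an adversarial point of norm at most $1$. From that point we run the second loop of Algorithm~\ref{alg:main}. The bound~\eqref{eq:second} uses only $r<1$, so this loop reaches accuracy $\varepsilon$ with $O(d+d\log(1/\varepsilon))$ further queries. \qed

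\end{document}
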